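# On a Gaussian bound for joint deviation probabilities of sample and resample

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60E15, 60F10, 62G09.

*Key words and phrases.* bootstrap, half-sampling, moderate deviations, noise stability, maximal correlation.

**Abstract**

We consider sequences $X$ and $Y$ formed by independent pairs with maximal correlation at most $\rho<1$. The joint probability of any event for $X$ and any event for $Y$ is at most a Gaussian orthant probability plus $Ce^{-cr}$, if the marginal probability of the second event is computed after enlarging it by $r$ Hamming steps. The constants depend only on $\rho$. The Gaussian term and the exponential order of the remainder are best possible.

We apply this to an arbitrary Borel statistic of an i.i.d. sample of even size $n$. The largest of $B$ half-sample replicates, each maximized over changes of $C\log(nB)$ observations, falls below the median of the statistic at sample size $n/2$ with probability at most $1/(B+1)$, for all $n$ and $B$. For Efron's bootstrap, a similarly corrected percentile limit for the unconditional bootstrap median has worst-case error $\alpha^{1/(e-1)+o(1)}$ in the whole moderate deviation zone.

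## 1. Introduction

Let $S$ be a standard Borel space, let $X=(X_1,\dots,X_n)$ consist of independent random elements of $S$, and let $X^*$ be a resample drawn from $X$. A resampling confidence limit is computed from the conditional law of a statistic $T(X^*)$, so its error probability is governed by the joint law of $X$ and $X^*$. At small levels an approximation of this law with additive error $o(1)$ says nothing. For this reason Ermakov (2004, 2012) proved a moderate deviation principle for the empirical measure and the bootstrap empirical measure jointly, and applied it to differentiable and homogeneous functionals. His rate function is that of a Gaussian pair. The results are logarithmic, and they need continuity of the functional and a strong tail condition.

We ask what remains true for a statistic about which nothing is assumed, at a fixed sample size and an arbitrary level. We show that the Gaussian pair is the worst case, up to a change of $r$ observations and a remainder $Ce^{-cr}$. The constants do not depend on the sample size, the sample space, the distribution or the statistic. Thus changing a number of observations of order $\log(1/\alpha)$ makes the remainder small relative to a level $\alpha$. This order cannot be reduced.

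Earlier results on resampling at small levels concern special statistics. Fan, Hall and Yao (2007) and Liu and Shao (2014) treat Student's statistic. Nonasymptotic bounds are known for means and suprema of empirical processes (Arlot, Blanchard and Roquain, 2010; Ming et al., 2026; Maillard and Saumard, 2026). For general statistics, Austern and Syrgkanis (2020) give additive approximations under smoothness conditions, and Soloff, Barber and Willett (2024) prove stability of resampling averages.

Intervals formed from finitely many subsample values go back to Hartigan (1969), whose exact theorem concerns location estimators of symmetric laws. Paul and Kuchibhotla (2026) bound the coverage error of such intervals through the accuracy of the bootstrap. Kuchibhotla, Balakrishnan and Wasserman (2024) use disjoint batches and need only control of the median bias. For a normal estimator their interval is longer than the usual one by a factor of order $\sqrt{\log\log(1/\alpha)}$.

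In Gaussian space our inequality holds without enlargement or remainder, by the theorem of Borell (1985). Its known discrete versions assume small influences (Mossel, O'Donnell and Oleszkiewicz, 2010; Mossel, 2010). Their errors are additive and depend on the size of the atoms. On the cube the error was made polynomial in the influence by Eldan, Mikulincer and Raghavendra (2023). We replace the influence condition by an enlargement and obtain a remainder of the type found by Komlós, Major and Tusnády (1975) for sums. Our theorem does not contain these discrete results, since small influences do not force a small Hamming boundary.

The use of the Gaussian orthant function in an induction over coordinates is due to Mossel and Neeman (2015) and De, Mossel and Neeman (2016). Smoothing a statistic by additive noise is a standard tool of differential privacy (Dwork et al., 2006). The new step is that we do not sum the third-order errors of the induction. We cancel each of them by a predictable shift of the threshold, and prove that the total shift has an exponential tail in every dimension.

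Throughout, $C,c$ are positive constants that may change from one occurrence to the next. $Z$ is a standard normal variable with distribution function $\Phi$ and density $\phi$. $P^*$ is probability given the sample, and $d$ is the Hamming distance. All spaces are standard Borel. Hamming neighbourhoods of Borel sets are analytic, so the functions below are universally measurable, and we use completed measures.

## 2. Main Results

Fix $0<\rho<1$. For standard normal $Z_1,Z_2$ with correlation $\rho$ put
$$J_\rho(s,t)=P\big(Z_1\le\Phi^{-1}(s),\ Z_2\le\Phi^{-1}(t)\big),\qquad s,t\in[0,1].$$
We use two assumptions on $X=(X_1,\dots,X_n)$, $Y=(Y_1,\dots,Y_n)$ and a real random variable $U$.

**A1.** The pairs $(X_i,Y_i)$ are independent, and $\mathrm{Cov}(f(X_i),g(Y_i))\le\rho\,(\mathrm{Var}f(X_i)\,\mathrm{Var}\,g(Y_i))^{1/2}$ for all $i$ and all square integrable $f,g$.

**A2.** The conditional law of $U$ given $(X,Y)$ depends only on $Y$. Moreover, $P(U>u+1\mid Y=y)\le P(U>u\mid Y=y')$ for all $u$ whenever $d(y,y')\le1$.

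In particular, A2 holds for any function of $Y$ that is 1-Lipschitz with respect to $d$.

**Theorem 2.1.** *Assume* A1 *and* A2. *Then for all real $u$, all $r\ge0$ and all measurable $\Omega$,*
$$P(U>u+r,\ X\in\Omega)\le J_\rho\big(P(U>u),\,P(X\in\Omega)\big)+Ce^{-cr}.\tag{2.1}$$
*The constants depend only on $\rho$, and can be chosen uniformly for $\rho$ in compact subsets of $(0,1)$.*

For a nonempty Borel set $A$ and an integer $r$ let $A^r=\{y:d(y,A)\le r\}$. Taking $U=-d(Y,A)$ gives
$$P(Y\in A,\ X\in\Omega)\le J_\rho\big(P(Y\in A^r),\,P(X\in\Omega)\big)+Ce^{-cr}.\tag{2.2}$$

**Remark 2.1.** Let $\rho^2=1/2$ and write $Z_2=g_1$, $Z_1=(g_1+g_2)/\sqrt2$. The exponent of the density of $(Z_1,Z_2)$ is then $(g_1^2+g_2^2)/2$. This is the one-dimensional form of the rate function in Theorem 2.1 of Ermakov (2004).

We first apply (2.1) to half-sampling. Let $X_1,\dots,X_n$ be i.i.d., $n=2k$, and let $X^*$ consist of $k$ draws without replacement. Let $X^{*1},\dots,X^{*B}$ be conditionally independent copies of $X^*$. For a Borel function $T:S^k\to\mathbb R$ and an integer $r\ge1$ define
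$$T^{+r}(y)=\sup_{d(y,y')\le r}T(y'),\qquad T^{-r}(y)=\inf_{d(y,y')\le r}T(y').$$

**Theorem 2.2.** *Let $P(T(X_1,\dots,X_k)<\theta)\le1/2$ and put $p_n=P^*(T^{+r}(X^*)\ge\theta)$. Then, with absolute constants,*
$$E(\alpha-p_n)_+\le\Big(1-\frac cn\Big)\frac{\alpha^2}{2}+Ce^{-cr},\qquad 0\le\alpha\le1.\tag{2.3}$$
*Moreover, there is an absolute constant $C_*$ with the following properties.*

*i. If $r\ge C_*\log(nB)$, then*
$$P\Big(\max_{b\le B}T^{+r}(X^{*b})<\theta\Big)\le\frac1{B+1}.\tag{2.4}$$

*ii. If $0<\alpha\le1/2$, $r\ge C_*\log(n/\alpha)$ and $\omega$ is an independent uniform variable on $(0,1)$, then*
$$P(p_n\le2\alpha\omega)\le\alpha,\qquad P(p_n\le\alpha)\le2\alpha.\tag{2.5}$$

Applying (2.4) to $T$ and $-T$, we see that
$$\Big[\min_{b\le B}T^{-r}(X^{*b}),\ \max_{b\le B}T^{+r}(X^{*b})\Big]\tag{2.6}$$
covers any given median of $T(X_1,\dots,X_k)$ with probability at least $(B-1)/(B+1)$.

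The next theorem concerns uncorrected replicates.

**Theorem 2.3.** *In the half-sampling setting, suppose that $P(T^{-r}(X_1,\dots,X_k)<\theta)\le\Phi(h)$ with $h\ge0$. Then, with absolute constants,*
$$P\Big(\max_{b\le B}T(X^{*b})<\theta\Big)\le\frac{\exp\{2h\sqrt{\log(B+1)}\}}{B+1}+CBe^{-cr}.\tag{2.7}$$

Now let $X_1,\dots,X_n$ be independent, not necessarily identically distributed, and let $k$ be arbitrary. Let $X^*=(X_{I_1},\dots,X_{I_k})$, where the index vector $I$ is independent of $X$ and its law is invariant under relabelling of $\{1,\dots,n\}$. Let $D$ be the number of distinct indices. Put
$$T^{*}_r=\sup\{T(x_{I_1},\dots,x_{I_k}):x\in S^n,\ d(x,X)\le r\}.$$
Thus an observation is changed together with all its copies.

**Theorem 2.4.** *Let $K$ be binomial with parameters $(n,\rho^2)$ and independent of $D$. For all Borel $T$, all $\theta$ and all measurable $\Omega$,*
$$P(T_r^*<\theta,\ X\in\Omega)\le J_\rho\big(P(T(X^*)<\theta),\,P(X\in\Omega)\big)+Ce^{-cr}+2P(K<D),\tag{2.8}$$
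*with the constants of Theorem 2.1.*

**Theorem 2.5.** *Consider Efron's bootstrap, that is, $n$ draws with replacement. Let $\alpha_n\to0$, $\log(1/\alpha_n)=o(n)$ and $r_n\ge C_*\log(1/\alpha_n)$, where $C_*$ is a sufficiently large absolute constant. The laws of the observations, $T$ and $\theta$ may depend on $n$. If $P(T(X^*)<\theta)\le1/2$, then*
$$P\big(P^*(T^*_{r_n}\ge\theta)\le\alpha_n\big)\le\alpha_n^{1/(e-1)+o(1)}.\tag{2.9}$$
*If also $r_n=O(\log(1/\alpha_n))$, then equality holds for some i.i.d. observations and statistics.*

The exponent is less than one because an arbitrary statistic may ignore multiplicities. It then sees a subsample containing a fraction $1-e^{-1}$ of the data.

Our last theorem shows that the bounds are sharp.

**Theorem 2.6.** *i. Let the pairs in* A1 *be i.i.d. with maximal correlation exactly $\rho$. Fix $s,t\in(0,1)$, $r$ and $\epsilon>0$. For all large $n$ there are $A,\Omega$ such that $|P(Y\in A^r)-s|<\epsilon$, $|P(X\in\Omega)-t|<\epsilon$ and $P(Y\in A,X\in\Omega)>J_\rho(s,t)-\epsilon$.*

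*ii. For no $\rho$ can the remainder in (2.2) be replaced by a function of $r$ that decreases faster than every exponential.*

*iii. For the mean of i.i.d. symmetric signs, $\theta=0$, fixed $B$ and $r=o(\sqrt n)$, the probability in (2.4) tends to $1/(B+1)$.*

*iv. If $n\ge16(r+1)$, there is an instance of Theorem 2.2 with $P(p_n=0)\ge4^{-8(r+1)}$. Hence, for such $n$, (2.4) requires $r\ge c\log B-1$.*

**Remark 2.2.** The constants are effective, but we have not computed them. The target $\theta$ is a median of the statistic, and any median bias with respect to a parameter must be controlled separately; in Theorem 2.3 it enters through $h$. We do not claim that the factor 2 in the second inequality of (2.5) is necessary.

Theorem 2.1 is proved in section 4, Theorems 2.2–2.4 in section 5, and Theorems 2.5 and 2.6 in section 6.

## 3. Examples

**Example 3.1. Bounded differences.** Suppose that changing one observation changes $T$ by at most $\Delta$. Then (2.6) is contained in the range of the replicates, extended on each side by $\Delta\lceil C_*\log(nB)\rceil$. This covers the homogeneous functionals $\sup_{f\in\mathcal G}|k^{-1}\sum_i f(y_i)-P_0f|$, for any fixed law $P_0$ and any countable class $\mathcal G$ of $[0,1]$-valued functions, with $\Delta=1/k$. No entropy condition or differentiability is needed.

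For the mean of $[0,1]$-valued observations with fixed variance $\sigma^2>0$, the difference $T(X^*)-n^{-1}\sum_iX_i$ has the law of $n^{-1}\sum_{i\le k}(X_{2i}-X_{2i-1})$. Let $B\to\infty$, $\log B=o(n)$ and $r=\lceil C_*\log(nB)\rceil$. Bernstein's inequality and a union bound show that the half-length of (2.6) is at most $(1+o_P(1))\,\sigma\sqrt{2\log B/n}$. This is the half-length of the normal interval of the same level, in the whole moderate deviation zone.

**Example 3.2. The Cramér zone.** Suppose that $\Delta\le K_0/n$ and
$$P(T(X_1,\dots,X_k)<\theta+x)\le\tfrac12+K_0(\sqrt n\,x+n^{-1/2}),\qquad x\ge0.$$
Let $\log B=o(n^{1/3})$. Theorem 2.3 applies with $r=\lceil C\log(nB)\rceil$ and $h=O(r/\sqrt n)$, and gives
$$P\Big(\max_{b\le B}T(X^{*b})<\theta\Big)\le\frac{1+O\big(\log(nB)\sqrt{\log(B+1)/n}\big)}{B+1}.$$
Thus the uncorrected limit is valid up to a vanishing relative error in the classical Cramér zone. The statistic need not have a limit law.

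**Example 3.3. M-estimators.** Let $T(y)$ be a Borel maximizer of $\Psi_y(\vartheta)=\sum_i\psi(\vartheta,y_i)$, where $0\le\psi\le1$. Changing $r$ observations changes $\Psi_y$ by at most $r$. Hence $T^{\pm r}(y)$ lie between the infimum and the supremum of $\{\vartheta:\Psi_y(\vartheta)\ge\max\Psi_y-2r\}$. These endpoints may be used in (2.6). The criterion may be discontinuous, and the rate of convergence may be unknown.

## 4. Proof of Theorem 2.1

In this section constants depend only on lower bounds for $\rho$ and $1-\rho$. Write $J=J_\rho$ and $\bar\rho=\sqrt{1-\rho^2}$. For $s=\Phi(\mu)$ and $t=\Phi(\nu)$ put
$$a=\frac{\nu-\rho\mu}{\bar\rho},\qquad H=\frac{\phi(\mu)\phi(a)}{\bar\rho},\qquad \ell=1+|\mu|+|\nu|.$$
Here $H$ is the density of $(Z_1,Z_2)$ at $(\mu,\nu)$. Direct differentiation gives
$$J_1=\Phi(a),\quad J_2=\Phi\Big(\frac{\mu-\rho\nu}{\bar\rho}\Big),\quad J_{11}=-\frac{\rho H}{\phi(\mu)^2},\quad J_{12}=\frac{H}{\phi(\mu)\phi(\nu)},\quad J_{22}=-\frac{\rho H}{\phi(\nu)^2}.\tag{4.1}$$
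The function $J$ is nondecreasing and 1-Lipschitz in each argument, and $J(s,t)\ge\max(0,s+t-1)$. We shall also use the Mills ratio bounds
$$c\,\phi(x)\le(1+|x|)\Phi(x)\Phi(-x)\le C\phi(x).\tag{4.2}$$
For $s\in(0,1)$ and $s'\in[0,1]$ define
$$g(s)=\sqrt{s(1-s)},\qquad V(s,s')=\min\Big\{1,\frac{(s'-s)^2}{s^2(1-s)^2}\Big\}.$$

The first lemma bounds the error of one step. Only the first argument is required to have small increments.

**Lemma 4.1.** *There are constants $c_0>0$ and $C_0\ge1$ with the following property. Let $s'=s'(Y_i)$ and $t'=t'(X_i)$ take values in $[0,1]$ and have means $s,t\in(0,1)$. Suppose that $|\Phi^{-1}(s')-\mu|\le\epsilon\le c_0/\ell$. Then*
$$EJ(s',t')\le J(s,t)+C_0\,\epsilon\,\phi(\mu)\,J_1(s,t)\,E\big[V(s,s')+V(t,t')\big].$$

*Proof.* Let
$$R(x,y)=J(x,y)-J(s,t)-J_1(s,t)(x-s)-J_2(s,t)(y-t).$$
We have to bound $ER(s',t')$. By the formula for $J_2$, the function $R(s',\cdot)$ is nonincreasing to the right of $\Phi(\nu+\epsilon/\rho)$ and nondecreasing to the left of $\Phi(\nu-\epsilon/\rho)$. Let $\tilde t$ be the projection of $t'$ onto the interval between these two points. Then $R(s',t')\le R(s',\tilde t)$.

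Put $\xi=(s'-s)/\phi(\mu)$ and $\eta=(\tilde t-t)/\phi(\nu)$. By (4.1), the logarithms of $|J_{11}|$, $J_{12}$ and $|J_{22}|$ are quadratic polynomials in $(\mu,\nu)$. So on the segment from $(s,t)$ to $(s',\tilde t)$ each of these derivatives changes by a factor $1+O(\epsilon\ell)$. Taylor's formula gives
$$R(s',\tilde t)\le H\Big[\xi\eta-\frac\rho2(\xi^2+\eta^2)+C\epsilon\ell(\xi^2+\eta^2)\Big].$$
The variable $\xi$ is a centered function of $Y_i$, and $\eta$ is a function of $X_i$. Hence $E\xi\eta\le\rho\|\xi\|\|\eta\|$ by A1, where the norms are those of $L^2$. Also
$$\|\xi\|^2+\|\eta\|^2\le3\min(\|\xi\|,\|\eta\|)^2+2(\|\xi\|-\|\eta\|)^2 .$$
For small $c_0$ the last term is absorbed by $-\frac\rho2(\|\xi\|-\|\eta\|)^2$. Therefore
$$ER(s',t')\le C\epsilon\ell H\min(\|\xi\|,\|\eta\|)^2.\tag{4.3}$$

By (4.2), for small $c_0$ we have $|s'-s|\le C\epsilon\phi(\mu)\le s(1-s)$, and likewise $|\tilde t-t|\le t(1-t)$. Using (4.2) again, we get
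$$(1+|\mu|)^2\xi^2\le CV(s,s'),\qquad (1+|\nu|)^2\eta^2\le CV(t,\tilde t)\le CV(t,t').$$
Since $\ell\le2\max(1+|\mu|,1+|\nu|)$, it follows that
$$\ell^2\min(\|\xi\|,\|\eta\|)^2\le CE\big[V(s,s')+V(t,t')\big].$$
Finally, $\phi(a)\le C(1+|a|)\Phi(a)$ gives $H\le C\ell\,\phi(\mu)J_1(s,t)$. Substituting these two bounds in (4.3) proves the lemma. ∎

**Lemma 4.2.** *If $t'\in[0,1]$ is random with mean $t\in(0,1)$, then $Eg(t')\le g(t)\exp\{-EV(t,t')/23\}$.*

*Proof.* We have $g''=-1/(4g^3)$. Put $h=\min(|t'-t|,g(t)^2)$. Within distance $h$ of $t$ we have $g^2\le2g(t)^2$. Hence the tangent to $g$ at $t$ exceeds $g(t')$ by at least
$$\frac{h^2}{2^{9/2}g(t)^3}\ge\frac{g(t)V(t,t')}{23}.$$
Take expectations and use $1-x\le e^{-x}$. ∎

*Smoothing.* Put $C_1=4C_0$ and $\kappa=1/(92C_1)$. Let $\gamma\le\min(4\kappa,c_0/8)$ be a small positive constant, fixed below, and let $L\ge1$. Let $\zeta=(L/\gamma)Z+\Lambda$, where $\Lambda$ has density $(\gamma/2)e^{-\gamma|x|}$. The variables $Z$ and $\Lambda$ are independent of each other and of everything else.

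Let $\mathcal F_j$ be generated by the first $j$ pairs, and let $E_j$ denote expectation given $\mathcal F_j$. Define
$$M_j(x)=P(U+\zeta>x\mid\mathcal F_j),\qquad N_j=P(X\in\Omega\mid\mathcal F_j),$$
$$m_j=-M_j',\qquad \mu_j=\Phi^{-1}(M_j),\qquad \nu_j=\Phi^{-1}(N_j).$$
By independence, $M_j$ is a function of $Y_1,\dots,Y_j$ and $N_j$ is a function of $X_1,\dots,X_j$. We need three properties:
$$|\log m_j(x)-\log m_j(x')|\le\gamma|x-x'|,\tag{4.4}$$
$$|\mu_j'(x)|=\frac{m_j(x)}{\phi(\mu_j(x))}\le\frac\gamma L,\tag{4.5}$$
$$M_j(x+1)\le M_{j+1}(x)\le M_j(x-1).\tag{4.6}$$

Property (4.4) holds because $m_j$ is a mixture of shifts of the density of $\Lambda$. For (4.5), put $Q=\gamma(U+\Lambda-x)/L$. Then $M_j(x)=E_j\Phi(Q)$ and $m_j(x)=(\gamma/L)E_j\phi(Q)$, and Jensen's inequality applies to the concave function $\phi\circ\Phi^{-1}$. For (4.6), apply A2 to two values of $Y_{j+1}$, integrate over $\zeta$ and the later coordinates, and average over one of the two values.

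*The moving threshold.* Fix $u_0$. We construct $u_0\le u_1\le\cdots$, with $u_{j+1}$ measurable with respect to $\mathcal F_j$. The construction stops at
$$\tau=\min\{j:\ |\mu_j(u_j)|>L\ \text{ or }\ |\nu_j|>L\}.$$
Since $N_n\in\{0,1\}$, we have $\tau\le n$.

Let $j<\tau$ and put
$$w(x)=J_1(M_j(x),N_j)\,m_j(x)=-\frac{d}{dx}J(M_j(x),N_j),$$
$$v(x)=E_j\big[V(M_j(x),M_{j+1}(x))+V(N_j,N_{j+1})\big].$$

Consider the interval $[u_j-1,u_j+2C_1+1]$. By (4.5), $\mu_j$ varies on it by at most $(2C_1+2)\gamma/L$. For small $\gamma$ we therefore have $\ell\le4L$ there. The derivatives of $\log\phi(\mu)$ and $\log\Phi(a)$ with respect to $\mu$ are $O(\ell)$. Together with (4.4), this shows that $\log m_j$, $\log\phi(\mu_j)$ and $\log J_1(M_j,N_j)$ vary by $O(\gamma)$ on the interval. We fix $\gamma$, independently of $L$, so small that $|\mu_j'|$ and $w$ each vary there by a factor of at most 2.

Let $x\in[u_j,u_j+2C_1]$. By (4.6) and (4.5),
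$$|\mu_{j+1}(x)-\mu_j(x)|\le\epsilon:=2|\mu_j'(x)|\le\frac{2\gamma}L\le\frac{c_0}{4L}.$$
Lemma 4.1, applied conditionally on $\mathcal F_j$, gives
$$E_jJ(M_{j+1}(x),N_{j+1})\le J(M_j(x),N_j)+2C_0w(x)v(x).\tag{4.7}$$

The function $v$ is continuous and takes values in $[0,2]$. Define $u_{j+1}$ as the smallest root of
$$x-u_j=C_1v(x).\tag{4.8}$$
This root exists, lies in $[u_j,u_j+2C_1]$, and is $\mathcal F_j$-measurable. At $x=u_{j+1}$ the error term of (4.7) equals
$$\tfrac12w(u_{j+1})(u_{j+1}-u_j)\le\int_{u_j}^{u_{j+1}}w(x)\,dx=J(M_j(u_j),N_j)-J(M_j(u_{j+1}),N_j).$$
Hence $J(M_j(u_j),N_j)$, stopped at $\tau$, is a supermartingale.

At time $\tau$ one of its arguments is within $\Phi(-L)$ of 0 or 1. For such arguments $\min(s,t)\le J(s,t)+\Phi(-L)$. Consequently
$$P(U+\zeta>u_\tau,\ X\in\Omega)\le E\min(M_\tau(u_\tau),N_\tau)\le J(M_0(u_0),P(X\in\Omega))+\Phi(-L).\tag{4.9}$$

It remains to bound the total shift.

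**Lemma 4.3.** $P(u_\tau-u_0>L^2/\kappa+2C_1)\le Ce^{-L^2/2}$.

*Proof.* By (4.4), $1-M_j(x)=\int_{-\infty}^xm_j\ge m_j(x)/\gamma$. Therefore $\frac d{dx}\log g(M_j(x))\le\gamma/2$. Put
$$W_j=\big\{g(M_j(u_j))\,g(N_j)\big\}^{1/2}e^{\kappa(u_j-u_0)}.$$
For $j<\tau$, the Cauchy–Schwarz inequality, Lemma 4.2 and (4.8) give
$$E_jW_{j+1}\le\big\{g(M_j(u_{j+1}))\,g(N_j)\big\}^{1/2}e^{-v(u_{j+1})/46}\,e^{\kappa(u_{j+1}-u_0)}$$
$$\le W_j\exp\Big\{\Big(\frac\gamma4+\kappa-\frac1{46C_1}\Big)(u_{j+1}-u_j)\Big\}\le W_j.$$
Thus the stopped process is a nonnegative supermartingale with $W_0\le1/2$.

For $j<\tau$ we have $W_j\ge(\Phi(-L)/2)^{1/2}e^{\kappa(u_j-u_0)}$. Since $\Phi(-L)\ge ce^{-L^2}$, the maximal inequality yields
$$P\big(u_j-u_0>L^2/\kappa\ \text{ for some }j<\tau\big)\le e^{-L^2}\Phi(-L)^{-1/2}\le Ce^{-L^2/2}.$$
The last step adds at most $2C_1$ to the threshold. ∎

To finish the proof, put $h=2L^2/\gamma$ and $u_0=u+h$. Then $P(|\zeta|>h)\le2e^{-L^2/2}$, and so
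$$M_0(u_0)\le P(U>u)+2e^{-L^2/2}.$$
Let $C_2=4/\gamma+1/\kappa+2C_1$. Outside the event $\{|\zeta|>h\}$ and the event of Lemma 4.3, the inequality $U>u+C_2L^2$ implies $U+\zeta>u_\tau$. Now (4.9) and the Lipschitz property of $J$ give
$$P(U>u+C_2L^2,\ X\in\Omega)\le J\big(P(U>u),P(X\in\Omega)\big)+Ce^{-L^2/2}.$$
This is (2.1) for $r=C_2L^2\ge C_2$. For $r<C_2$ it suffices to increase $C$. Theorem 2.1 is proved. ∎

## 5. Proofs of Theorems 2.2–2.4

We begin with the passage from joint probabilities to convex functions of a conditional probability.

**Lemma 5.1.** *Let $\pi=\pi(X)\in[0,1]$ and $\lambda\in[0,1]$. Suppose that $E[\pi;\,X\in\Omega]\le J_\rho(s,P(X\in\Omega))+\epsilon$ for $\Omega=\{\pi>\lambda\}$. Then*
$$E(\pi-\lambda)_+\le E(\bar\pi-\lambda)_++\epsilon,\qquad\text{where }\ \bar\pi=\Phi\Big(\frac{\Phi^{-1}(s)-\rho Z}{\bar\rho}\Big).$$

*Proof.* For every $t$ we have $J_\rho(s,t)-\lambda t=E[\bar\pi-\lambda;\ Z\le\Phi^{-1}(t)]\le E(\bar\pi-\lambda)_+$. Take $t=P(X\in\Omega)$. ∎

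*Reduction of half-sampling to* A1. Group the observations into $k$ pairs $(X_{2i-1},X_{2i})$. Let $Y_i$ be a member of the $i$th pair, chosen independently by a fair coin. The conditional mean of $f(Y_i)$ given the pair is $(f(X_{2i-1})+f(X_{2i}))/2$. Its variance is half that of $f(Y_i)$. Thus A1 holds with $\rho^2=1/2$, the pairs playing the role of the $X_i$.

Let $\pi=P^*(X^*\in A)$. This is a symmetric function of the sample, so $\Omega=\{\pi>\lambda\}$ is a symmetric set. By exchangeability, $P((X_{i_1},\dots,X_{i_k})\in A,\ X\in\Omega)$ is the same for all tuples of distinct indices. Hence
$$E[\pi;\,X\in\Omega]=P(Y\in A,\ X\in\Omega).\tag{5.1}$$
Here $Y$ is an i.i.d. sample of size $k$. In Lemma 5.1, $\bar\pi$ now has the law of $\Phi(Z+\sqrt2\,\Phi^{-1}(s))$.

*Proof of Theorem 2.2.* Let $\delta(y)$ be the Hamming distance from $y$ to the nonempty set $\{T\ge\theta\}$. Put $s=P(\delta(Y)>1)$. Let $Y^{(i)}$ be $Y$ with its $i$th coordinate replaced by an independent copy. The Efron–Stein inequality gives
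$$s(1-s)\le\sum_{i\le k}P\big(\delta(Y)\le1,\ \delta(Y^{(i)})>1\big)\le kP(\delta(Y)=1)\le k\big(\tfrac12-s\big).$$
Considering separately $s\ge1/4$ and $s<1/4$, we get $s\le1/2-3/(16k)$. So $-\sqrt2\,\Phi^{-1}(s)\ge h$ with $h=c/n$.

We have $1-p_n\le\pi:=P^*(\delta(X^*)>r)$. Apply (2.1) with $U=\delta(Y)$, $u=1$ and shift $r-1$. Then use (5.1) and Lemma 5.1 with $\lambda=1-\alpha$. This gives
$$E(\alpha-p_n)_+\le E(\alpha-\Phi(Z+h))_++Ce^{-cr}=\int_0^\alpha\Phi(\Phi^{-1}(x)-h)\,dx+Ce^{-cr}.$$
The integrand is at most $x$. For $x\le1/2$ it is at most $xe^{-h/2}$, because $\phi/\Phi\ge1/2$ on the negative half-line. Thus the integral is at most $\alpha^2/2-(1-e^{-h/2})\alpha^2/8$, which proves (2.3).

The probability in (2.4) is $E(1-p_n)^B$. For $B\ge2$ and $p\in[0,1]$,
$$(1-p)^B=B(B-1)\int_0^1(1-\alpha)^{B-2}(\alpha-p)_+\,d\alpha.\tag{5.2}$$
For $B=1$ we use $\alpha=1$ directly. In both cases (2.3) yields
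$$E(1-p_n)^B\le\frac{1-c/n}{B+1}+CBe^{-cr},$$
and (2.4) follows.

Under the assumption of *ii*, (2.3) gives $E(2\alpha-p_n)_+\le2\alpha^2$. It remains to note that
$$P(p_n\le2\alpha\omega)=\frac{E(2\alpha-p_n)_+}{2\alpha},\qquad P(p_n\le\alpha)\le\frac{E(2\alpha-p_n)_+}{\alpha}.$$
These two ways of turning a convex order bound into a test are known; see Meng (1994) and Wang (2024). ∎

*Proof of Theorem 2.3.* Take $A=\{T<\theta\}$, so that $A^r=\{T^{-r}<\theta\}$. Put $h'=\sqrt2h$. By (2.2), (5.1), Lemma 5.1 and (5.2), the left side of (2.7) is at most $E\Phi(Z+h')^B+CBe^{-cr}$.

Let $Z_{\max}$ be the largest of $B+1$ independent standard normal variables. Then
$$E\Phi(Z+h')^B=E\big[\Phi(Z)^Be^{h'Z-h'^2/2}\big]=\frac{e^{-h'^2/2}\,Ee^{h'Z_{\max}}}{B+1}.$$
A 1-Lipschitz function $F$ of a standard normal vector satisfies $Ee^{h'F}\le e^{h'EF+h'^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.5). Since $EZ_{\max}\le\sqrt{2\log(B+1)}$, we obtain (2.7). ∎

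*Proof of Theorem 2.4.* List the distinct indices of $I$ in order of first appearance, and let $X^\circ\in S^D$ be the corresponding observations. Then $X^*=X^\circ\circ\Pi$, where $\Pi:\{1,\dots,k\}\to\{1,\dots,D\}$ records the pattern of repetitions. Given $\Pi$, the vector $X^\circ$ consists of $D$ draws without replacement.

Let $\delta_\Pi(z)$ be the Hamming distance from $z\in S^D$ to $\{z':T(z'\circ\Pi)\ge\theta\}$, truncated at $r+1$. Then
$$\{T_r^*<\theta\}\subset\{\delta_\Pi(X^\circ)>r\},\qquad\{\delta_\Pi(X^\circ)>0\}=\{T(X^*)<\theta\}.\tag{5.3}$$

Independently for each $i$, let $Y_i=X_i$ with probability $\rho^2$, and let $Y_i$ be an erasure symbol otherwise. For any $f$,
$$\mathrm{Var}\,E[f(Y_i)\mid X_i]=\rho^4\,\mathrm{Var}f(X_i)\le\rho^2\,\mathrm{Var}f(Y_i).$$
So A1 holds.

Generate $\Pi$ independently of $(X,Y)$. List the $K$ retained observations. If $K<D$, pad the list to length $D$ with a fixed point of $S$. Let $\tilde X$ consist of $D$ draws without replacement from the list, and put $U=\delta_\Pi(\tilde X)$.

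Changing one $Y_i$ either alters one entry of the list, or adds or removes one entry. In the first case use the same draws for both lists. In the second case draw from the longer list and, if the extra entry appears, replace it by a uniformly chosen undrawn entry. This couples the two versions of $\tilde X$, with the same $\Pi$, so that they differ in at most one coordinate. Hence A2 holds.

Given $X$, $\Pi$ and $K\ge D$, the vector $\tilde X$ consists of $D$ draws without replacement from the whole sample. So $\tilde X$ and $X^\circ$ can be coupled to agree outside $\{K<D\}$. Apply (2.1) with $u=0$. By (5.3) and the Lipschitz property of $J_\rho$, we get (2.8). ∎

## 6. Proofs of Theorems 2.5 and 2.6

*Proof of Theorem 2.5.* Put $q=1-e^{-1}$ and $\alpha=\alpha_n$. We have $ED=qn+O(1)$, and changing one draw changes $D$ by at most one. Hence, by the bounded differences inequality, for each fixed $\eta>0$,
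$$P(|D/n-q|>\eta)\le Ce^{-cn\eta^2}=o(\alpha^2).\tag{6.1}$$

Take $\rho^2=q+2\eta$ with $\eta\le0.05$. By (6.1) and Hoeffding's inequality, $P(K<D)=o(\alpha^2)$. So the remainder in (2.8) is $O(\alpha^2)$ if $C_*$ is large. With $p=P^*(T^*_{r_n}\ge\theta)$, Lemma 5.1 gives
$$P(p\le\alpha)\le\frac{E(2\alpha-p)_+}\alpha\le2P\big(\Phi(\rho Z/\bar\rho)\le2\alpha\big)+O(\alpha)=\alpha^{\bar\rho^2/\rho^2+o(1)}.$$
Letting $\eta\to0$ proves (2.9).

For the lower bound, let the $X_i$ be uniform on $(-1,1)$. Let $T$ be the sum of the signs of the distinct values in its argument, and let $\theta=0$. By symmetry $P(T(X^*)<0)\le1/2$. Also $T^*_r\le T(X^*)+2r$.

Let $\bar\xi$ be the mean of the signs of $X_1,\dots,X_n$. The inequality of Serfling (1974) for $D$ draws without replacement from $n$ numbers in $[-1,1]$ states that, for $x>0$,
$$P^*\big(T(X^*)-D\bar\xi\ge x\mid D\big)\le\exp\Big\{-\frac{x^2}{2D(1-(D-1)/n)}\Big\}.$$
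Fix $\epsilon>0$ and consider the event
$$\bar\xi\le-(1+\epsilon)\sqrt{\frac{2\log(1/\alpha)}{(e-1)n}}.$$
Its probability is $\alpha^{(1+\epsilon)^2/(e-1)+o(1)}$, by the moderate deviation asymptotics of the binomial law. On this event $r_n=o(n|\bar\xi|)$. Take $x=D|\bar\xi|-2r_n$, use (6.1) with $\eta$ small compared with $\epsilon$, and note that $q/(1-q)=e-1$. We get $p\le\alpha$ on this event for all large $n$. Letting $\epsilon\to0$ completes the proof. ∎

*Proof of Theorem 2.6.* *i.* Choose bounded centered functions $f(X_i)$ and $g(Y_i)$ of unit variance whose correlation is close to $\rho$. Take
$$A=\Big\{\sum_ig(y_i)\le\sqrt n\,\Phi^{-1}(s)\Big\},\qquad\Omega=\Big\{\sum_if(x_i)\le\sqrt n\,\Phi^{-1}(t)\Big\}.$$
Changing $r$ coordinates changes the first sum by $O(1)$. The claim follows from the bivariate central limit theorem.

*ii.* Let the $X_i$ be Bernoulli with mean $\beta=4(r+1)/(\rho^2n)\le1/2$. Let $Y_i$ be obtained by erasure as in section 5. Let $\Omega$ be the event that $X$ contains no 1, and $A$ the event that $Y$ contains no 1. Then
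$$t:=P(Y\in A,X\in\Omega)=P(X\in\Omega)\ge4^{-\beta n}=e^{-C(r+1)}.$$
By Chebyshev's inequality, $P(Y\in A^r)\le1/2$. The remainder in (2.2) must therefore be at least
$$t-J_\rho(1/2,t)=\int_0^t\Phi\big(\rho\,\Phi^{-1}(x)/\bar\rho\big)\,dx\ge c\,t^{C}.$$

*iii.* The pairwise overlaps of the $B$ half-samples are $n/4+o_P(n)$. Conditioning on the indices and using the central limit theorem, we find that $(\sqrt k\,T(X^{*b}))_{b\le B}$ converges in law to $((G_0+G_b)/\sqrt2)_{b\le B}$. Here $G_0,\dots,G_B$ are independent standard normal variables. Since $|T^{+r}-T|\le2r/k=o(k^{-1/2})$, the probability in (2.4) tends to $P(\max_bG_b<-G_0)=1/(B+1)$.

*iv.* Let $S=\{0,1\}$, $T(y)=\sum_iy_i$ and $\theta=r+1$. Let the observations have mean $\beta=4(r+1)/k\le1/2$. Chebyshev's inequality gives $P(T<\theta)\le1/2$. If all $n$ observations vanish, then $T^{+r}=r<\theta$ for every half-sample, so $p_n=0$. This happens with probability $(1-\beta)^n\ge4^{-8(r+1)}$. ∎
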